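\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\T}{\intercal}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Yc}{{\bar Y}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Classification of additive M-matrix families\\ and related problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note answers the following question: When are the nonsingular M-matrices with arbitrary diagonal, and with off-diagonal part in a given polyhedral cone, closed under addition? Two cases are classical: the off-diagonal parts are simultaneously symmetrizable, or they are multiples of one matrix. We show that these cases can be combined by a rank-one join, and that every irreducible example arises in this way. It follows that closure under addition can be recognized in polynomial time. We also show that it decides the complexity of minimizing the spectral radius over polytopes with blocks from the family, which is polynomial when the family is closed under addition and NP-hard otherwise.
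\end{abstract}

\section{Introduction}

Nonsingular M-matrices describe the stable linear systems whose components interact nonnegatively, and much of their theory runs parallel to that of positive definite matrices \citep{Horn91,Berman94}. The parallel breaks down for sums. \citet{Vlassis12} proved that it is NP-hard to decide whether a matrix polytope contains a nonsingular M-matrix. He attributed the hardness to the lack of closure under addition, and observed that symmetric inputs give a convex problem. We ask what, other than symmetry, restores closure under addition, and whether its absence always causes hardness.

One further case is known. The dominant eigenvalue of an essentially nonnegative matrix is convex in the diagonal entries \citep{Cohen81,Friedland81}, and by homogeneity it stays convex when the off-diagonal part may also be rescaled \citep{Altenberg12}. Other convexity theorems concern log-convex entries \citep{Kingman61,Nussbaum86} or column scalings of a fixed matrix \citep{Friedland81,Delmas21}. These results give sufficient conditions for convexity. We know of no converse to Cohen's theorem, that is, no description of the ways in which the off-diagonal entries may vary, together with the diagonal, without destroying convexity.

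We give such a description. There are families beyond the two classical ones, starting in order four, and all of them are assembled from the classical ones by a weighted form of the digraph composition of \citet{Cunningham82}. On every other irreducible family the dominant eigenvalue is not even locally convex, at any interior point. From this we obtain a polynomial-time recognition algorithm and a description of the Markov generators whose large deviation rate functions add. We also prove that the hardness result of \citet{Vlassis12} persists with blocks from any one fixed family that is not on our list.

\section{The \textsc{additive-M-matrices} problem}

Let $s(M)$ be the largest real part of an eigenvalue of $M$. If the off-diagonal entries of $M$ are nonnegative, then $-M$ is a nonsingular M-matrix exactly when $s(M)<0$. If $M\ge0$, then $s(M)$ is the spectral radius $\rho(M)$. We write $M[I,J]$ for the submatrix with rows $I$ and columns $J$.

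A \emph{pencil} is a matrix of linear forms $N(\pi)=\sum_{l=1}^k\pi_lN_l$, where the $N_l$ are nonnegative $n\times n$ matrices with zero diagonal. We put $A=\sum_lN_l$ and
\[
 \K(N)=\{N(\pi)-D:\ \pi\ge0,\ D\text{ real diagonal}\}.
\]

\begin{problem}[The \textsc{additive-M-matrices} problem]
For which pencils are the nonsingular M-matrices of the form $D-N(\pi)$, with $\pi\ge0$ and $D$ diagonal, closed under addition?
\end{problem}

We call such pencils \emph{additive}. Since $s$ is positively homogeneous and $s(M+tI)=s(M)+t$, a pencil is additive if and only if $s$ is subadditive, or equivalently convex, on $\K(N)$.

A pencil is \emph{irreducible} if $A$ is, where matrices of order one count as irreducible. In general $s$ is the maximum of its values on the diagonal blocks given by the Frobenius normal form of $A$. Any one block attains this maximum when the entries of $D$ outside it are large. Hence a pencil is additive if and only if its irreducible blocks are, and it suffices to classify those.

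A pencil is \emph{symmetrizable} if there is a positive diagonal matrix $Z$ such that every $ZN_l$ is symmetric. It is \emph{proportional} if every $N_l$ is a multiple of $A$. The \emph{join} of two pencils
\begin{equation}\label{eq-factors}
 N'=\begin{bmatrix}P&\ell\,u\\ \ell\,v^\T&0\end{bmatrix},
 \qquad
 N''=\begin{bmatrix}0&\ell\,q^\T\\ \ell\,p&Q\end{bmatrix}
\end{equation}
is, up to a renumbering of the indices, the pencil
\begin{equation}\label{eq-join}
 N=\begin{bmatrix}P&\ell\,uq^\T\\ \ell\,pv^\T&Q\end{bmatrix}.
\end{equation}
Here $P$ and $Q$ are pencils of order at least two, the vectors $u,v,p,q$ are constant, nonnegative and nonzero, and $\ell=\ell(\pi)$ is one nonzero linear form with nonnegative coefficients.

\begin{theorem}\label{main}
For an irreducible pencil $N$ the following are equivalent.
\begin{itemize}
\item[(i)] $N$ is additive.
\item[(ii)] The function $(\pi,D)\mapsto s(N(\pi)-D)$ is convex on some open ball in the region $\pi>0$.
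\item[(iii)] $N$ is obtained from symmetrizable pencils and proportional pencils by finitely many joins, possibly none.
\end{itemize}
\end{theorem}

For example, joining a directed triangle with a symmetric triangle gives
\[
 N(\pi)=\begin{bmatrix}
 0&\pi_1&0&0\\ 0&0&\pi_1&\pi_1\\ \pi_1&0&0&\pi_2\\ \pi_1&0&\pi_2&0
 \end{bmatrix}.
\]
This pencil is additive, although it is neither symmetrizable nor proportional.

The proof uses three lemmas. We say that a pair $(x,y)$ of positive vectors \emph{balances} a matrix $E$ if
\begin{equation}\label{eq-bal}
 y_i\,(Ex)_i=x_i\,(E^\T y)_i\qquad\text{for all }i.
\end{equation}
The sum of these equations is an identity, so any one of them follows from the others. Put $D_x(E)=\diag((Ex)_i/x_i)$. Then $x$ is a right null vector of $D_x(E)-E$, and (\ref{eq-bal}) says that $y$ is a left null vector.

For irreducible $A$, the Perron--Frobenius theorem shows that every $x>0$ has a partner $y$, unique up to scale, such that $(x,y)$ balances $A$. We may take $y^\T$ to be a row of the adjugate of $D_x(A)-A$, so that $y$ is a rational function of $x$. By transposition, every $y>0$ also has a partner $x$.

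\begin{lemma}\label{balance}
For an irreducible pencil, each of (i) and (ii) is equivalent to
\begin{itemize}
\item[(B)] every pair that balances $A$ balances each of $N_1,\dots,N_k$.
\end{itemize}
\end{lemma}

\begin{proof}
Clearly (i) implies (ii). Assume (ii), take $(\pi,D)$ in the ball, and let $x,y$ be the right and left Perron vectors of $M=N(\pi)-D$, with $y^\T x=1$. We have $s(M)=y^\T Mx$, and the derivative of $s$ at $M$ is $E\mapsto y^\T Ex$. Convexity therefore gives $s(M')\ge y^\T M'x$ throughout the ball. For $(\pi',w)$ near $(\pi,x)$ we may apply this to
\[
 M'=N(\pi')-D_w(N(\pi'))+s(M)I ,
\]
which has right Perron vector $w$ and satisfies $s(M')=s(M)$. We obtain
\begin{equation}\label{eq-min}
 \sum_i x_iy_i\frac{(Ew)_i}{w_i}\ \ge\ y^\T Ex
\end{equation}
for $E=N(\pi')$. Equality holds at $w=x$, so the gradient of the left side in $w$ vanishes there, and this is (\ref{eq-bal}). As $\pi'$ ranges over an open set, $(x,y)$ balances every $N_l$, and hence $A$. The same argument applies with $M'$ in place of $M$. Thus the equations required in (B) hold for an open set of vectors $x$. They are rational identities in $x$, so they hold for all $x>0$.

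Now assume (B). If $(x,y)$ balances a matrix $E\ge0$, then (\ref{eq-min}) holds for all $w>0$. Indeed, with $F_{ij}=y_iE_{ij}x_j$ and $t_i=w_i/x_i$, the difference of its two sides is
\[
 \sum_{i,j}F_{ij}\,(t_j/t_i-1)\ \ge\ \sum_{i,j}F_{ij}\,(\log t_j-\log t_i)=0 .
\]
Let $M=N(\pi)-D$ with $\pi>0$, and let $w$ be its right Perron vector. For every pair that balances $A$ and has $y^\T x=1$, inequality (\ref{eq-min}) with $E=N(\pi)$ gives $s(M)\ge y^\T Mx$. Equality holds when $x=w$. Hence
\begin{equation}\label{eq-ritz}
 s(M)=\max\{y^\T Mx:\ (x,y)\text{ balances }A,\ y^\T x=1\}.
\end{equation}
So $s$ is convex for $\pi>0$, and by continuity on all of $\K(N)$.
\end{proof}

\begin{lemma}\label{joins}
A join is irreducible if and only if both of its factors are. In that case it is additive if and only if both factors are.
\end{lemma}

\begin{proof}
The pencil $N'$ in (\ref{eq-factors}) is irreducible exactly when, in the digraph of $P$, every index reaches the support of $u$ and is reached from the support of $v$. The same holds for $N''$ with $Q,p,q$. These conditions together are equivalent to the irreducibility of (\ref{eq-join}).

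Let $Y$ and $\Yc$ index $P$ and $Q$. A positive pair $(x,y)$ induces the pairs
\begin{equation}\label{eq-induced}
 \bigl((x_Y,\,q^\T x_\Yc),\ (y_Y,\,p^\T y_\Yc)\bigr),
 \qquad
 \bigl((v^\T x_Y,\,x_\Yc),\ (u^\T y_Y,\,y_\Yc)\bigr).
\end{equation}
At an index in $Y$, equation (\ref{eq-bal}) for $N(\pi)$ and $(x,y)$ coincides with the equation for $N'(\pi)$ and the first pair. At an index in $\Yc$ it coincides with the equation for $N''(\pi)$ and the second pair. The one remaining equation of each factor is redundant. So, for each $\pi$, the pair $(x,y)$ balances $N(\pi)$ if and only if the induced pairs balance $N'(\pi)$ and $N''(\pi)$.

It follows that (B) for the factors implies (B) for $N$. Conversely, every positive vector indexed by a factor is induced by some $x$. By uniqueness of partners, every pair that balances that factor at $\pi=\one$ is then induced, up to scale, by a pair that balances $A$. So (B) for $N$ implies (B) for the factors.
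\end{proof}

The third lemma extracts structure from a single balance equation. A partition of the indices into \emph{at least three} parts $Y_a$ is \emph{symmetric} for $A$ if
\begin{equation}\label{eq-part}
 A[Y_a,Y_b]=\sigma_{ab}\,u_av_b^\T\qquad(a\ne b)
\end{equation}
for some nonzero nonnegative vectors $u_a,v_a$ and numbers $\sigma_{ab}=\sigma_{ba}$. An index is \emph{rigid} if it is not a singleton part of any symmetric partition.

\begin{lemma}\label{rigid}
Let $A=\left[\begin{smallmatrix}B&u\\ v^\T&0\end{smallmatrix}\right]$ be nonnegative and irreducible, with rigid last index. Let $\cS$ be the set of $(x,y)$ such that $v^\T x=1$ and $((x,1),(y,1))$ balances $A$. If $\beta,\gamma$ are real vectors and $\beta^\T x-\gamma^\T y$ is constant on $\cS$, then $\beta$ is a multiple of $v$ and $\gamma$ is a multiple of $u$.
\end{lemma}

Note that the last balance equation gives $u^\T y=1$ on $\cS$.

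\begin{proof}
After subtracting a multiple of $v$ from $\beta$, we may assume that the constant is zero. Let $B$ have order $r$, and let $\Omega$ be the open set of $D=\diag(d_1,\dots,d_r)$ for which $D-B$ is a nonsingular M-matrix. For $D\in\Omega$ put
\[
 G=(D-B)^{-1},\qquad x=Gu,\qquad y=G^\T v .
\]
These vectors are positive because $A$ is irreducible, and $((x,1),(y,1))$ balances $A$. Hence
\begin{equation}\label{eq-ident}
 \beta^\T Gu=v^\T G\gamma
\end{equation}
whenever $D\in\Omega$ and $v^\T Gu=1$.

We first show that (\ref{eq-ident}) holds identically. Consider the polynomials
\begin{align*}
 f&=\det(D-B)\,(\beta^\T Gu-v^\T G\gamma),\\
 \varphi&=\det(D-B)\,(1-v^\T Gu)=\det(D-B-uv^\T)
\end{align*}
in $d_1,\dots,d_r$. We have $\deg f<r=\deg\varphi$. Choose $x_0>0$ with $v^\T x_0=1$, and define $D_0$ by $(D_0-B)x_0=u$. The matrices $\diag(D_0,1)-A$ and $D_0-B-uv^\T$ have positive null vectors, and are singular irreducible M-matrices. Every proper principal submatrix of such a matrix is a nonsingular M-matrix \citep[chapter 6, theorem 4.16]{Berman94}. So $D_0\in\Omega$, $\varphi(D_0)=0$, and all first partial derivatives of $\varphi$ are positive at $D_0$.

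This makes $\varphi$ irreducible. Indeed, $\varphi$ has degree one in each variable, so two nonconstant factors would have disjoint sets of variables. One factor would vanish at $D_0$, and so would the derivatives of $\varphi$ in the variables of the other. Near $D_0$, the equation $\varphi=0$ gives $d_1$ as a rational function of the other variables, and substituting this function annihilates $f$. By Gauss's lemma $\varphi$ divides $f$, and comparing degrees gives $f=0$.

Next we differentiate twice, using $\partial G/\partial d_j=-Ge_je_j^\T G$. Differentiating (\ref{eq-ident}) in $d_i$ shows that
\[
 h_i:=\frac{(G\gamma)_i}{x_i}=\frac{(G^\T\beta)_i}{y_i}.
\]
Put $g_{ij}=G_{ij}/(x_iy_j)$. Differentiating the two expressions for $h_i$ in $d_j$ gives
\begin{equation}\label{eq-h}
 \frac{\partial h_i}{\partial d_j}
 =(h_i-h_j)\,g_{ij}\,x_jy_j
 =(h_i-h_j)\,g_{ji}\,x_jy_j .
\end{equation}
Divide $\{1,\dots,r\}$ into classes $W_1,\dots,W_m$, with $i$ and $j$ in the same class when $h_i=h_j$ as rational functions. If $m=1$, then by (\ref{eq-h}) the common function is a constant $h$. Then $\gamma=hu$ and $\beta=hv$, as required.

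Suppose that $m\ge2$. We will contradict rigidity. For $i,j$ in different classes, (\ref{eq-h}) shows that $g_{ij}=g_{ji}$, and that this function depends on $i$ only through its class. By symmetry it also depends on $j$ only through its class. Fix $D\in\Omega$. Let $R$ and $L$ be the $r\times m$ matrices whose $a$'th columns agree with $x$ and $y$, respectively, on $W_a$ and vanish elsewhere. Then
\[
 G=H+R\,\Gamma L^\T ,
\]
where $\Gamma$ is symmetric with zero diagonal, and $H$ is block diagonal with blocks $H_a=G[W_a,W_a]$.

Each $H_a$ is the inverse of a Schur complement of $D-B$. Put $u_a=H_a^{-1}x_{W_a}$ and $v_a=H_a^{-\T}y_{W_a}$. These vectors are nonzero. If $J$ is the complement of $W_a$, then eliminating $x_J$ from $(D-B)x=u$ gives
\[
 u_a=u_{W_a}+B[W_a,J]\,\bigl((D-B)[J,J]\bigr)^{-1}u_J\ \ge\ 0,
\]
and similarly $v_a\ge0$. Let $U=H^{-1}R$ and $V=H^{-\T}L$, whose columns are the $u_a$ and $v_a$ padded with zeros. The matrix $\Lambda=L^\T H^{-1}R$ is diagonal, and $\det(I+\Gamma\Lambda)=\det G/\det H\ne0$. The Woodbury formula gives
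\[
 D-B=H^{-1}-USV^\T,\qquad
 S=(I+\Gamma\Lambda)^{-1}\Gamma=\Gamma(I+\Lambda\Gamma)^{-1}=S^\T .
\]
Thus $B[W_a,W_b]=S_{ab}u_av_b^\T$ for $a\ne b$. Moreover, since $x=R\one$ and $y=L\one$,
\[
 u=(D-B)x=U(\one-S\Lambda\one),\qquad
 v=(D-B)^\T y=V(\one-S\Lambda\one).
\]
The coefficient vectors in these two expressions are equal. So $W_1,\dots,W_m$ and the last index, with both of its vectors taken to be $1$, form a symmetric partition for $A$. This contradicts rigidity.
\end{proof}

\begin{proof}[Proof of theorem \ref{main}]
Lemma \ref{balance} shows that (i) and (ii) are equivalent. A proportional pencil satisfies (B) trivially. For a symmetrizable pencil, $M\mapsto Z^{1/2}MZ^{-1/2}$ maps $\K(N)$ linearly into the symmetric matrices, on which $s$ is convex. By lemma \ref{joins}, (iii) therefore implies (i).

For the converse, let $N$ satisfy (B), with $n\ge2$. The factors of a join have smaller order than the join. By lemma \ref{joins} and induction, it is enough to show that $N$ is proportional, symmetrizable, or a join.

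\emph{Case 1: $A$ has no symmetric partition.} Then every index is rigid. Place any index last, and let $\beta^\T$ and $\gamma$ be the last row and column of $N_l$ without the diagonal entry. The last balance equation for $N_l$ says that $\beta^\T x=\gamma^\T y$ on $\cS$. Lemma \ref{rigid} gives $\beta=cv$ and $\gamma=c'u$, and $v^\T x=u^\T y=1$ gives $c=c'$. So the ratio $(N_l)_{ij}/A_{ij}$ is the same on all arcs of $A$ that meet any given index. The digraph of $A$ is connected, so $N$ is proportional.

In the remaining cases, fix a symmetric partition with as many parts as possible.

\emph{Case 2: all parts are singletons.} By (\ref{eq-part}), $ZA$ is symmetric for $Z=\diag(v_a/u_a)$. Hence $(x,Zx)$ balances $A$ for every $x>0$. Condition (B) now reads $ZN_lx=N_l^\T Zx$ for every $x>0$, so $N$ is symmetrizable.

\emph{Case 3: some part $Y=Y_a$ has at least two elements.} Its complement $\Yc$ also has at least two elements. Put $u=u_a$ and $v=v_a$, and let $p$ and $q$ be the concatenations of the vectors $\sigma_{ab}u_b$ and $\sigma_{ab}v_b$, respectively, for $b\ne a$. Then $A$ is a join of two irreducible constant matrices:
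\[
 A=\begin{bmatrix}B&uq^\T\\ pv^\T&C\end{bmatrix},\qquad
 A'=\begin{bmatrix}B&u\\ v^\T&0\end{bmatrix},\qquad
 A''=\begin{bmatrix}0&q^\T\\ p&C\end{bmatrix}.
\]

The last index $*$ of $A'$ is rigid. Otherwise $A'$ has a symmetric partition into $\{*\}$ and at least two sets $W_c\subset Y$, with vectors $\hat u_c,\hat v_c$. Scale all the $\hat u$'s by one factor and all the $\hat v$'s by another, so that $\hat u_*=\hat v_*=1$. Then $u_{W_c}=t_c\hat u_c$ and $v_{W_c}=t_c\hat v_c$ with the same number $t_c$. Replacing $Y$ by the sets $W_c$ gives a symmetric partition for $A$, with coefficient $t_c\sigma_{ab}$ between $W_c$ and $Y_b$. This contradicts maximality.

Let $\cS'$ be the set of pairs $(x_Y,y_Y)$ that lemma \ref{rigid} associates with $A'$. Let $\cS''$ be the corresponding set of pairs $(x_\Yc,y_\Yc)$ for $A''$ and its first index. On these sets
\[
 v^\T x_Y=u^\T y_Y=q^\T x_\Yc=p^\T y_\Yc=1 .
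\]
By (\ref{eq-induced}), any element of $\cS'$ and any element of $\cS''$ together form a pair that balances $A$. By (B), this pair also balances $E=N_l$.

Fix an element of $\cS''$ and an index $j\in\Yc$. The balance equation for $E$ at $j$ shows that
\[
 y_j\,E[j,Y]\,x_Y-x_j\,E[Y,j]^\T y_Y
\]
is constant on $\cS'$. By lemma \ref{rigid}, $E[j,Y]$ is a multiple of $v^\T$ and $E[Y,j]$ is a multiple of $u$. So there are vectors $\tilde p,\tilde q$ with
\[
 E[Y,\Yc]=u\tilde q^{\,\T},\qquad E[\Yc,Y]=\tilde pv^\T .
\]
Summing the balance equations over $Y$ gives $\tilde q^{\,\T}x_\Yc=\tilde p^{\,\T}y_\Yc$ on $\cS''$. Call this common value $\alpha$. Writing now $u_i,v_i$ for the entries of $u,v$, the balance equation at $i\in Y$ becomes
\begin{equation}\label{eq-alpha}
 y_i\,(E[Y,Y]x_Y)_i-x_i\,(E[Y,Y]^\T y_Y)_i=\alpha\,(v_ix_i-u_iy_i).
\end{equation}

Suppose that $\alpha$ takes two values on $\cS''$. Then (\ref{eq-alpha}) forces $v_ix_i=u_iy_i$ on $\cS'$ for all $i\in Y$. Choose $i$ with $v_i>0$, so that also $u_i>0$. Lemma \ref{rigid}, with $\beta=v_ie_i$ and $\gamma=u_ie_i$, shows that $u$ and $v$ are both supported on $\{i\}$. But then $\{*\}$, $\{i\}$ and $J=Y\setminus\{i\}$ form a symmetric partition for $A'$. Its pairs of vectors are
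\[
 (1,\,1),\qquad(u_i,\,v_i),\qquad\bigl(B[J,i]/v_i,\ B[i,J]^\T/u_i\bigr),
\]
which are nonzero by irreducibility. The coefficient is $0$ between $\{*\}$ and $J$, and $1$ for the other two pairs of parts. This contradicts the rigidity of $*$.

Hence $\alpha$ is a constant $c_l\ge0$. Every positive $x_\Yc$ with $q^\T x_\Yc=1$ occurs in $\cS''$, and so does every positive $y_\Yc$ with $p^\T y_\Yc=1$. It follows that $\tilde q=c_lq$ and $\tilde p=c_lp$. Therefore $N$ has the form (\ref{eq-join}) with $\ell=\sum_lc_l\pi_l$.
\end{proof}

\paragraph{Remarks:}
If $A$ has no \emph{cut}, meaning a set $Y$ with $2\le|Y|\le n-2$ such that $A[Y,\Yc]$ and $A[\Yc,Y]$ have rank one, then only the two classical cases occur. Cuts are also the obstruction to recovering an irreducible matrix from its principal minors, up to diagonal similarity and transposition \citep{Loewy86,Chatterjee24}. Equation (\ref{eq-bal}) says that $\diag(y)E\diag(x)$ is line-sum-symmetric in the sense of \citet{Eaves85}. Inequality (\ref{eq-min}) goes back to \citet{Friedland75} and \citet{Donsker75}, and a divisibility argument like the one in lemma \ref{rigid} is used by \citet{Pemmasani26}. Formula (\ref{eq-ritz}) extends the Rayleigh--Ritz principle, in which $y=x$, to all irreducible additive pencils.

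\section{Corollaries}

We now apply these results to three problems. In the first two, all data are rational.

\begin{problem}[Recognize additivity]
Given $N_1,\dots,N_k$, is the pencil $N$ additive?
\end{problem}

This can be decided in polynomial time. Treat each irreducible block separately, and accept it if it is proportional or symmetrizable. The latter is a linear feasibility problem in $Z$. Otherwise look for a set $Y$ that exhibits the block as a join. If there is none, reject by theorem \ref{main}. If there is one, recurse on the two factors, which is valid for any such $Y$ by lemma \ref{joins}.

To find $Y$ we use a closure search, as in split decomposition \citep{Cunningham82}. Try every choice of an arc $(i,j)$ from $Y$ to $\Yc$, an arc $(j',i')$ from $\Yc$ to $Y$, a member of $Y$ other than $i$, and a member of $\Yc$ other than $j$. Call $(a,b)$ \emph{good} if the forms $N_{ab}$ and $N_{ba}$ are multiples of the form $N_{ij}$ and
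\[
 A_{ab}A_{ij}=A_{aj}A_{ib},\qquad A_{ba}A_{j'i'}=A_{bi'}A_{j'a}.
\]
A set $Y$ consistent with the choices gives a join exactly when all pairs in $Y\times\Yc$ are good. Start from the chosen members of $Y$, and add $b$ whenever $(a,b)$ is not good for some $a$ already present. The choice succeeds exactly when the final set contains no chosen member of $\Yc$.

The orders of the factors are at least three and sum to $n+2$, so the recursion has at most $n-2$ leaves. Multiplying a row or column by a positive number preserves additivity. We may therefore border $P$ by $N[Y,j]$ and $N[j',Y]$, and border $Q$ by $N[\Yc,i']$ and $N[i,\Yc]$, so that the entries never grow.

The freedom of the diagonal matters here, because deciding whether $\rho$ is convex on a general polytope of nonnegative matrices is coNP-hard. This follows from a variant of the construction of \citet{Vlassis12}. Let $C$ be the adjacency matrix of a graph with clique number $\omega$, let $j\ge2$, and consider
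\[
 \begin{bmatrix}0&\frac{j}{j-1}C\pi\\ \pi^\T&0\end{bmatrix}\oplus[1]
\]
for $\pi$ in the probability simplex. The spectral radius is the larger of $1$ and $(\frac{j}{j-1}\pi^\T C\pi)^{1/2}$. It equals $1$ at the vertices, so it is convex if and only if it is constant. Since $\max\pi^\T C\pi=1-1/\omega$ \citep{Motzkin65}, this happens exactly when $\omega\le j$.

\begin{problem}[Minimize spectral radius with prescribed blocks]
Fix a pencil $N$. Given nonnegative block diagonal matrices of equal order, all of whose blocks lie in $\K(N)$, what is the least spectral radius $\rho^*$ in their convex hull?
\end{problem}

\begin{theorem}\label{dich}
If $N$ is additive, then $\rho^*$ can be computed to within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. For every other $N$ it is NP-hard to decide whether $\rho^*<1$, and NP-hard to approximate $\rho^*$ to within some inverse polynomial in the order of the input matrices.
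\end{theorem}

\begin{proof}
Let $N$ be additive, let $M_1,\dots,M_r$ be the input, and let $b$ be the largest row sum of any $M_i$. With $\lambda$ in the probability simplex $\Delta$, the set
\[
 \Bigl\{(\lambda,z):\ \rho\Bigl(\sum_i\lambda_iM_i\Bigr)\le z\le b+1\Bigr\}
\]
is a convex body in its affine hull. It contains $\Delta\times[b,b+1]$ and is contained in $\Delta\times[0,b+1]$. For $M\ge0$ we have $\rho(M)<z$ exactly when the leading principal minors of $zI-M$ are positive, which gives a polynomial-time weak membership test. Given such a test and inner and outer balls, a linear function can be minimized to within $\varepsilon$ in polynomial time \citep[section 4.3]{GLS88}. We minimize $z$.

Now let $N$ be nonadditive, and suppose first that it is irreducible. The function $s(N(\pi)-D)$ is analytic for $\pi>0$, and its Hessian has a negative direction at some point. The Hessian is unchanged when a multiple of $I$ is added to $D$. So we may assume that $D=D_x(N(\pi))$ for some $x>0$, and by continuity that $\pi$ and $x$ are rational. Then $F=N(\pi)-D$ has $s(F)=0$ and rational Perron vectors $x,y$ with $y^\T x=1$. Take a rational direction $E$ of negative curvature, and subtract $(y^\T Ex)I$ from it. For small $t$ we then have $F+tE\in\K(N)$ and
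\[
 s(F+tE)=-ct^2+O(t^3),\qquad c>0 .
\]
If $N$ is reducible, we get the same conclusion by working in a nonadditive block and taking the entries of $D$ outside it large.

Scale $F$ and $E$ by a common rational factor so that $1<c<2$. Then replace them by $F/\delta^2$ and $E/\delta$, for a small rational $\delta>0$. This gives fixed rational matrices with $F\pm E\in\K(N)$ and
\begin{equation}\label{eq-gadget}
 -2t^2\le s(F+tE)\le-t^2\qquad(|t|\le1).
\end{equation}

We reduce from \textsc{3-sat}. Take a formula with $m$ variables and three literals in each clause. For $t\in\mathbb{R}^m$, give the $i$'th variable the value $t_i$ and its negation the value $-t_i$. Let $\tau_j(t)$ be the sum of the three values in clause $j$. Let $M(t)$ be block diagonal, with the blocks
\[
 F+t_iE+\frac{1}{2m^2}I\quad\text{for each }i,
 \qquad
 -\Bigl(\tau_j(t)+\frac{3}{2m}\Bigr)I\quad\text{for each }j.
\]
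The convex hull of the $2m$ matrices $M(\pm e_i)$ is $\{M(t):\|t\|_1\le1\}$.

A satisfying assignment gives a point with $t_i=\pm1/m$ and all $\tau_j(t)\ge-1/m$. By (\ref{eq-gadget}), $s(M(t))\le-1/(2m^2)$ there. Conversely, if $s(M(t))<0$, then $|t_i|>1/(2m)$ for every $i$, and $\tau_j(t)>-3/(2m)$ for every $j$. So every clause contains a positive value, and the signs of $t$ satisfy the formula.

Choose an integer $\kappa>0$, depending only on $N$, such that the matrices $I+M(\pm e_i)/\kappa$ are nonnegative, and take these as the input. Then $\rho^*\le1-1/(2\kappa m^2)$ if the formula is satisfiable, and $\rho^*\ge1$ if it is not.
\end{proof}

The matrices $M(\pm e_i)$ and their negatives show that testing a polytope for a Hurwitz matrix, or for a nonsingular M-matrix, is likewise NP-hard with blocks from any one nonadditive family. This makes precise the explanation suggested by \citet{Vlassis12}. The principle that one nonconvex constraint, together with linear constraints, yields NP-hardness is due to \citet{Bodirsky12}. \citet{Miltzow21} base reductions on the local curvature of such a constraint.

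\begin{problem}[Additive rate functions]
Let $L_1,\dots,L_k$ be Markov generators on a finite set, with irreducible sum $L$, and let
\[
 \mathcal{I}_L(\mu)=-\inf_{w>0}\sum_i\mu_i\frac{(Lw)_i}{w_i}
\]
be the Donsker--Varadhan rate function. When is $\mathcal{I}_L(\mu)=\sum_l\mathcal{I}_{L_l}(\mu)$ for every positive probability vector $\mu$?
\end{problem}

This holds exactly when the off-diagonal parts $N_l$ of the generators form a pencil as in theorem \ref{main}(iii). Indeed, the diagonal entries contribute equally to both sides and can be dropped. By the proof of lemma \ref{balance}, a vector $x>0$ attains the infimum for a matrix $E\ge0$ if and only if $(x,y)$ balances $E$, where $y_i=\mu_i/x_i$. The infimum for $A$ is attained, because irreducibility bounds all ratios $w_j/w_i$ on a sublevel set. It equals the sum of the infima for the $N_l$ if and only if every minimizer for $A$ is a minimizer for each $N_l$. Required for all $\mu$, this is condition (B). The related question of what a single rate function determines about its generator is studied by \citet{Pemmasani26}.

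\end{document}
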